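\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{On Dimension, Information Gain and Minimax Regret\\ in Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider maximizing, from noisy evaluations, a function of $d$ variables that has bounded norm in a reproducing kernel Hilbert space. Up to logarithmic factors, the minimax regret is known to lie between $\sqrt{T\gamma_T}$ and $\sqrt{dT\gamma_T}$, where $\gamma_T$ is the maximal information gain. We close this gap for polynomial and additive kernels of every fixed order $p$, for which $\gamma_T=\tilde\Theta(d^p)$, at all horizons exceeding a polynomial in $d$. The regret is $\tilde\Theta(d^{(p+1)/2}\sqrt T)$ for additive squared exponential kernels, and for polynomial kernels of degree $p\ge3$ on the sphere. For the quadratic kernel it is $\tilde\Theta(d^{5/4}\sqrt T)$, so that neither known bound is tight. Thus the regret exceeds $\sqrt{T\gamma_T}$ by a polynomial factor, and it is not determined by $\gamma_T$ and $d$ together. Our main tool is a general theorem that turns a bound on the low-degree moments of a planted signal into a lower bound against all adaptive linear measurements. It also shows that approximately maximizing a tensor of order at least three takes a number of adaptive measurements proportional to its number of entries.
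\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Kernelized bandits, information gain, minimax regret, high dimensional Bayesian optimization, adaptive measurements, low-degree likelihood ratio.}

\section{Introduction}

Guarantees for Gaussian process (GP) bandits are usually obtained in two steps. Following \citet{srinivas}, the regret over $T$ observations is first expressed through the maximal information gain $\gamma_T$. Then $\gamma_T$ is estimated for the kernel at hand. \citet{vakili} carried out the second step using the Mercer expansion of the kernel, with no reference to the geometry of the search space. They substituted their estimate into the regret bound $\tilde\Oc(\sqrt{T\gamma_T})$, and so expressed regret in terms of the spectrum. This suggests that the spectrum, summarized by $\gamma_T$, measures the difficulty of the optimization problem.

The first step does depend on the search space. The $\sqrt{T\gamma_T}$ bound carries a factor $\sqrt{\log|\X|}$ on a finite space $\X$, and this becomes $\sqrt{d\log T}$ when a $d$-dimensional space is discretized. The factor is harmless for fixed $d$. In high dimensions, however, one uses kernels with interactions of low order, precisely so that $\gamma_T$ is polynomial in $d$ \citep{duvenaud,kandasamy,baptista}. A factor $\sqrt d$ then changes the exponent of the rate. We ask whether it belongs to the problem or only to the analysis.

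\subsection{Upper and Lower Bounds on the Minimax Regret}

The algorithms of \citet{valko}, \citet{camilleri} and \citet{li}, run on a discretization, have regret $\tilde\Oc(\sqrt{dT\gamma_T})$.\footnote{Throughout, a tilde hides powers of $\log T$ whose exponents do not depend on $d$.} \citet{scarlett} gave lower bounds for the Mat\'ern and squared exponential (SE) kernels, and \citet{janz} found the exact order of $\gamma_T$ for both. Recently, \citet{ma} proved an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for every non-constant continuous kernel. For H\"older kernels in fixed dimension, this settles the question up to logarithmic factors. When $d$ grows, the gap $\sqrt d$ remains.

For the linear kernel the upper bound is tight \citep{dani,book}, because the problem separates into $d$ one-dimensional problems. Interactions between variables destroy this structure. For polynomials of degree $p\ge2$ on the sphere, the best bounds we are aware of are $\Omega(d^{p/2}\sqrt T)$ and $\tilde\Oc(d^{(p+1)/2}\sqrt T)$. The available evidence favoured the smaller rate. \citet{hao} and \citet{huang} attained it for single peaks $x\mapsto\ip vx^p$, and the latter also for some low-rank sums of peaks, by adaptively amplifying a weak correlation with $v$. The kernel lower bounds above are built from single peaks, so a different construction is needed to improve them.

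\subsection{Contribution}

We determine the minimax regret, up to logarithmic factors, for the kernels in Table~\ref{tab}. For polynomial kernels of degree at least three, and for additive kernels of every order, the whole factor $\sqrt d$ is necessary. For the quadratic kernel on the sphere the correct factor is $d^{1/4}$, which takes both a new lower bound and a new algorithm. The quadratic kernel and the additive kernel of order two have the same dimension and the same order of information gain, yet their regrets differ polynomially.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Kernel & $\gamma_T$ & $\sqrt{T\gamma_T}$ & $\sqrt{dT\gamma_T}$ & Minimax regret\\
\midrule
$\ip x{x'}$ & $d$ & $d^{1/2}\sqrt T$ & $d\sqrt T$ & $d\sqrt T$ (known)\\
$\ip x{x'}^2$ & $d^2$ & $d\sqrt T$ & $d^{3/2}\sqrt T$ & $d^{5/4}\sqrt T$ (Theorem~\ref{thm:quad})\\
$\ip x{x'}^p$, $p\ge3$ & $d^p$ & $d^{p/2}\sqrt T$ & $d^{(p+1)/2}\sqrt T$ & $d^{(p+1)/2}\sqrt T$ (Theorem~\ref{thm:sphere})\\
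Additive SE, order $p\ge2$ & $d^p$ & $d^{p/2}\sqrt T$ & $d^{(p+1)/2}\sqrt T$ & $d^{(p+1)/2}\sqrt T$ (Theorem~\ref{thm:add})\\
\bottomrule
\end{tabular}
\caption{\small Orders up to logarithmic factors, for fixed $p$ and $T$ larger than a polynomial in $d$. The first three kernels are on the unit sphere and the last is on $[0,1]^d$. The third and fourth columns are the existing general lower and upper bounds.}\label{tab}
\end{table}

The last two rows follow from a lower bound stated for an arbitrary kernel (Theorem~\ref{thm:general}). We add a weak GP sample to a single peak. The sample is too small to compete with the peak, but it masks the slopes leading to it, and repeated observations do not average it away. The analysis cannot rest on showing that the learner has only a few bits of information about the peak, since it may collect order $d$ of them. We show that this information does not help in choosing the next observation (Theorem~\ref{thm:adaptive}).

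There are two further consequences. Even for the SE kernel and smooth Mat\'ern kernels, no $\tilde\Oc(\sqrt{T\gamma_T})$ bound holds uniformly over the dimension and the lengthscale (Corollary~\ref{cor:se}). Also, for $p\ge3$, maximizing a tensor in $(\Rr^m)^{\otimes p}$ within a constant factor takes $\Omega(m^p)$ adaptive linear measurements, even without noise (Corollary~\ref{cor:tensor}). For matrices, the power method needs only $\Oc(m\log m)$.

\subsection{Other Related Work}

On the sphere, a peak plus a GP sample is the spiked tensor model of \citet{richard}. \citet{simchowitz} used the spiked matrix model and truncated likelihood ratios to bound the rate at which adaptive queries amplify correlation with the spike. Theorem~\ref{thm:adaptive} gives a condition under which amplification fails. The condition bounds a truncated exponential series of the kind that appears in the low-degree method \citep{hopkins,kunisky}. That method provides evidence of computational hardness. Here it gives an unconditional bound for learners with unlimited computation.

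\citet{maiti} related non-adaptive identification in linear bandits to Gaussian width, and showed that adaptivity can help polynomially. Theorem~\ref{thm:general} gives a condition under which the width also limits adaptive learners. The quadratic problem is the stochastic version of bandit PCA \citep{kotlowski}. Our lower bound for it adapts ideas from the $\tilde\Omega(d^{5/4}\sqrt T)$ bound of \citet{rajaraman} for Lipschitz convex bandits: good actions are hidden near the graph of an unknown matrix, and posterior Fisher information is tracked. Our algorithm for it finds directions of positive curvature by a noise-driven iteration, in the spirit of \citet{xu}.

\medskip
Section~\ref{sec:prelim} sets up the problem. The general lower bound is in Section~\ref{sec:general}, and the rates for specific kernels are in Section~\ref{sec:rates}. Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

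\section{Problem Formulation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms of a matrix. The symbol $\preceq$ denotes the positive semidefinite order. For a random variable, $\|\kappa\|_j=(\E|\kappa|^j)^{1/j}$. Constants $c,C$, and those in order notation, may depend on the order $p$, the base kernel $k_0$ and the Mat\'ern smoothness $\nu$. They never depend on $d$ or $T$.

\subsection{The Sequential Optimization Problem}

Let $\X\subset\Rr^d$ be compact. Let $k$ be a continuous kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $H_k$. At time $t$, a possibly randomized algorithm $\pi$ chooses $x_t\in\X$ from the past observations. It then sees $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $N(0,1)$. The regret and the minimax regret are
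\[
R(T;\pi,f)=\sum_{t=1}^T\Big(\max_{\X}f-f(x_t)\Big),\qquad
R_T^*=\inf_\pi\sup_{\|f\|_{H_k}\le1}\E\,R(T;\pi,f).
\]

\subsection{Polynomial and Additive Kernels}

The \emph{polynomial kernel} of degree $p$ is $k(x,x')=\ip x{x'}^p$ on the unit sphere $\Sp$. Given a continuous base kernel $k_0\le1$ on $[0,1]$, the \emph{additive kernel} of order $p$ on $[0,1]^d$ \citep{duvenaud} is
\[
k(x,x')=\frac1{p+1}\sum_{j=0}^p\binom dj^{-1}\sum_{|S|=j}\ \prod_{i\in S}k_0(x_i,x_i').
\]
The usual base is the SE kernel $k_0(t,t')=\exp(-(t-t')^2/2l^2)$. The linear base $k_0(t,t')=tt'$ gives the multilinear polynomials of degree at most $p$, which are used to model functions of binary variables.

\subsection{The Information Gain and the Existing Upper Bound}

The maximal information gain is $\gamma_T=\frac12\max_{x_1,\dots,x_T}\log\det(I+[k(x_i,x_j)]_{i,j\le T})$. Suppose that $k=k_P+k_O$ is a sum of two kernels, where $k_P$ has rank at most $D$ and $k_O(x,x)\le\delta$. Then
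\begin{equation}\label{eq:vkp}
\gamma_T\le\tfrac12D\log(1+T/D)+\tfrac12\delta T .
\end{equation}
This is Theorem 3 of \citet{vakili}, whose proof uses only these properties of the decomposition. The next statement is a routine consequence of known results (Appendix~\ref{app:known}).

\begin{proposition}\label{prop:known}
Let $k$ be the polynomial kernel of degree $p$, or the additive kernel of order $p$ with an SE or linear base. For $d\ge C$ and $T\ge d^C$, we have $\gamma_T=\tilde\Theta(d^p)$ and $R_T^*=\tilde\Oc(d^{(p+1)/2}\sqrt T)$.
\end{proposition}

\section{Lower Bounds beyond the Information Gain}\label{sec:general}

We first study the recovery of a planted vector from adaptive linear measurements. We then embed this problem in a bandit problem.

\subsection{Adaptive Measurements of a Planted Vector}

Let $\mu$ be a distribution on a finite set, and let a unit vector $u_v\in\Rr^N$ be given for each element $v$. The \emph{overlap} is the random variable $\kappa=\ip{u_v}{u_{v'}}$, where $v,v'$ are independent draws from $\mu$.

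\begin{definition}[Masking]\label{def:mask}
Let $\lambda>0$ and let $J\ge1$ be an integer. The family $(u_v)$ is $(\lambda,J)$-masked under $\mu$ if $\lambda^2\|\kappa\|_{4j}\le j/6$ for $j=1,\dots,J$.
\end{definition}

Draw $v\sim\mu$ and $Z\sim N(\lambda u_v,I_N)$. An \emph{adaptive procedure} chooses orthonormal vectors $e_1,\dots,e_n$ and observes $z_t=\ip{e_t}Z$, where $e_t$ is a function of $z_1,\dots,z_{t-1}$. It then outputs a vector $\hat u$ with $\|\hat u\|\le1$. Write $P_t=\sum_{i\le t}e_ie_i^\top$. Let $\Pi$ be the orthogonal projection onto a fixed subspace containing every $u_v$.

\begin{theorem}[Masking defeats adaptivity]\label{thm:adaptive}
Suppose that $(u_v)$ is $(\lambda,J)$-masked. Every adaptive procedure that always satisfies $\tr(\Pi P_n)\le q$ has
\[
\E\ip{\hat u}{u_v}^2\le8\|\kappa\|_4\Big(1+\frac{6\lambda^2\sqrt q}{J}\Big).
\]
\end{theorem}

One may always take $q=n$. The bound extends to randomized procedures by conditioning on their randomness.

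\medskip\noindent\emph{Proof Sketch.} For each $v$, we freeze its likelihood ratio just before the squared length of the measured part of $u_v$ exceeds $J/6\lambda^2$. The correlation of two frozen likelihood ratios is governed by $\exp(\lambda^2r)$, where $r$ is the overlap of the measured parts. Freezing allows us to replace this exponential by a polynomial of degree $J$. The procedure controls $r$, but under any nonnegative weights the even moments of $r$ are at most four times those of $\kappa$. The law of $\kappa$ does not depend on the procedure, and this yields a self-bounding inequality. See Appendix~\ref{app:adaptive}.

\subsection{A Lower Bound on Regret for General Kernels}

Let $x\mapsto u_x\in\Rr^D$ be a map whose coordinates lie in $H_k$, with $\|u_x\|\le\psi$ on $\X$. Let $b\in H_k$ be a penalty, possibly zero. Let $\mu$ be a finitely supported distribution on $\X$, with $\|u_v\|=1$ and $b(v)=0$ on its support. For independent $v\sim\mu$ and $W\sim N(0,I_D)$, define
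\[
g(x)=\ip{\lambda u_v+W}{u_x}-b(x),\qquad w=\E\sup_{x\in\X}\big(\ip W{u_x}-b(x)\big)_+ .
\]
The function $g$ consists of a peak of height $\lambda$ at $v$ and a background of height about $w$.

\begin{theorem}[General lower bound]\label{thm:general}
Suppose that $\lambda\ge4(w+1)$, that $(u_v)$ is $(\lambda,J)$-masked under $\mu$, and that $\|\kappa\|_4\le1/(256\psi^2)$. Put $q=\big(J/(1536\,\psi^2\lambda^2\|\kappa\|_4)\big)^2$. For every $T\ge4q\,\E\|g\|_{H_k}^2$,
\[
R_T^*\ge\frac{\lambda\sqrt{qT}}{4\psi}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\begin{remark}
In our applications, $\psi=\Theta(1)$, $\|\kappa\|_4=\Theta(D^{-1/2})$ and $J=\Theta(\lambda^2)$. The bound is then $\Omega(\lambda\sqrt{DT})$. The factor $\sqrt{DT}$ is the one seen by the information gain. The additional factor $\lambda$ is at least the Gaussian width $w$, which is the price of estimating $f$ uniformly over $\X$.
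\end{remark}

\section{Tight Regret Bounds in High Dimensions}\label{sec:rates}

\subsection{Polynomial Kernels of Degree at Least Three}

\begin{theorem}\label{thm:sphere}
Let $p\ge3$. Let $k(x,x')=\sum_jc_j\ip x{x'}^j$ on $\Sp$, with $c_j\ge0$, $\sum_jc_j\le1$ and $c_p>0$. For $d\ge C$ and $T\ge Cd^{2p}/c_p$, we have $R_T^*\ge c\,d^{(p+1)/2}\sqrt T$. Consequently, for the polynomial kernel of degree $p$ and $T\ge d^C$,
\[
R_T^*=\tilde\Theta\big(d^{(p+1)/2}\sqrt T\big)=\tilde\Theta\big(\sqrt{dT\gamma_T}\big).
\]
\end{theorem}

Here $\lambda^2$ has order $d$, and $\|\kappa\|_j$ has order at most $(j/d)^{p/2}$. Masking therefore asks that $(j/d)^{p/2-1}$ be small. This holds for $j\le cd$ when $p\ge3$, and fails when $p=2$. Appendix~\ref{app:sphere} proves the theorem and the next two corollaries.

\begin{corollary}\label{cor:se}
Consider the SE kernel, or the Mat\'ern-$\nu$ kernel with $\nu>4$, on $\Sp$. For each $d\ge C$, there are a lengthscale $l=\Theta(d^{3/2})$ and a horizon $T=\Theta(d^{15})$ for which $R_T^*\ge c\,T^{1/30}\sqrt{T\gamma_T/\log T}$.
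\end{corollary}

\begin{corollary}\label{cor:tensor}
Fix $p\ge3$ and $K\ge1$. Suppose that an algorithm makes $n$ exact adaptive linear measurements of a tensor $Z\in(\Rr^m)^{\otimes p}$. Suppose that for every $Z$, with probability at least $2/3$, it finds unit vectors for which $\ip Z{a_1\otimes\dots\otimes a_p}$ is at least $1/K$ of its maximum. Then $n=\Omega(m^p)$, with a constant depending on $p$ and $K$.
\end{corollary}

\subsection{Additive Kernels}

\begin{theorem}\label{thm:add}
Let $k$ be the additive kernel of order $p\ge2$ with any non-constant base kernel. For $d\ge C$ and $T\ge d^C$, we have $R_T^*\ge c\,d^{(p+1)/2}\sqrt T$. Consequently, for an SE or linear base, $R_T^*=\tilde\Theta(d^{(p+1)/2}\sqrt T)$.
\end{theorem}

The case $p=2$ is included because, on the cube, a quadratic penalty can confine the good actions to a sparse set of vertices. This reduces the overlap by more than it increases the width. See Appendix~\ref{app:add}.

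\subsection{The Quadratic Kernel}

\begin{theorem}\label{thm:quad}
Let $k(x,x')=\ip x{x'}^2$ on $\Sp$. For $d\ge C$ and $T\ge d^C$,
\[
c\,d^{5/4}\sqrt T\le R_T^*\le C\,d^{5/4}\sqrt T\,\log^{3/2}T .
\]
\end{theorem}

\noindent\emph{Proof Sketch.} A regret of $\tilde\Oc(d^3/\Lambda)$ suffices to learn the shape of the set of $\Lambda$-optimal points. Within that set, an adaptive iteration finds an $\alpha$-optimal point from $\tilde\Oc(d^2/\alpha^2)$ observations, each with regret $\Oc(\Lambda)$. Committing to this point gives a total of $d^3/\Lambda+\Lambda d^2/\alpha^2+\alpha T$. The best choice is $\Lambda\approx\alpha\sqrt d$ and $\alpha\approx d^{5/4}/\sqrt T$. The lower bound exhibits a prior under which one of these three costs must be paid. See Appendix~\ref{app:quad}.

\section{Conclusion}\label{sec:concl}

We found the minimax regret for polynomial kernels on the sphere and for additive SE kernels, up to logarithmic factors. The factor $\sqrt d$ introduced by discretization is necessary in all these cases except the quadratic one, where $d^{1/4}$ is necessary and sufficient. The information gain therefore does not determine regret in high dimensions. This is consistent with the known results for fixed $d$.

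Our rates require $T$ to exceed a polynomial in $d$, since the random background must fit in the unit ball of $H_k$. We have not determined the regret at shorter horizons, or its dependence on $d$ for the isotropic SE and Mat\'ern kernels at a fixed lengthscale.

\appendix

\section{(Proof of Theorem~\ref{thm:adaptive})}\label{app:adaptive}

Let $\Pp_v$ be the law of $(z_1,\dots,z_n)$ given $v$, and let $\Pp_0$ be its law when $Z\sim N(0,I_N)$. Each $e_t$ is determined by the past and is orthogonal to the earlier directions. Given the past, $z_t$ is therefore $N(0,1)$ under $\Pp_0$, and $N(\lambda\ip{e_t}{u_v},1)$ under $\Pp_v$.

\paragraph{Freezing the likelihood ratios.} Put $\delta=J/(6\lambda^2)$ and define
\[
h_{v,t}=\ip{e_t}{u_v}\,\mathbf 1\{\|P_tu_v\|^2\le\delta\},\qquad
L_v=\exp\Big(\lambda\sum_th_{v,t}z_t-\frac{\lambda^2}2\sum_th_{v,t}^2\Big).
\]
Since $h_{v,t}$ is a function of $z_1,\dots,z_{t-1}$, we have $\E_0L_v=1$. The sequence $\|P_tu_v\|$ is nondecreasing. Hence $L_v$ equals $d\Pp_v/d\Pp_0$ on the event $\{\|P_nu_v\|^2\le\delta\}$. The probability measures $\Pp_v$ and $L_v\Pp_0$ agree on this event, so they also give the same mass to its complement. It follows that
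\[
\E_v\ip{\hat u}{u_v}^2\le\E_0\Big[L_v\Big(\ip{\hat u}{u_v}^2+\frac{\|P_nu_v\|^2}\delta\Big)\Big].
\]
Let $M=\sum_v\mu(v)L_vu_vu_v^\top$. We have $\|\Pi P_n\Pi\|_F^2\le\tr(\Pi P_n\Pi)\le q$. Averaging over $v$ gives
\begin{equation}\label{eq:M}
\E\ip{\hat u}{u_v}^2\le\E_0\tr\Big[M\Big(\hat u\hat u^\top+\frac{\Pi P_n\Pi}\delta\Big)\Big]\le\Big(1+\frac{\sqrt q}\delta\Big)\E_0\|M\|_F .
\end{equation}
It remains to prove that $\E_0\|M\|_F\le8\|\kappa\|_4$.

\paragraph{A measure on pairs.} Let $t_v\in\{0,\dots,n\}$ be the last $t$ with $\|P_tu_v\|^2\le\delta$. Set $\tilde u_v=P_{t_v}u_v=\sum_th_{v,t}e_t$. For a pair $(v,v')$, write $\kappa=\ip{u_v}{u_{v'}}$ and $r=\ip{\tilde u_v}{\tilde u_{v'}}$, and note that $|r|\le\delta$. For a function $F$ of the pair and the observations, define
\[
\Q[F]=\E_0\sum_{v,v'}\mu(v)\mu(v')L_vL_{v'}\,\kappa^2F .
\]
Then $\Q[1]=\E_0\|M\|_F^2$. The product $L_vL_{v'}e^{-\lambda^2r}$ has the same form as $L_v$, with $h_{v,t}+h_{v',t}$ in place of $h_{v,t}$. Its mean under $\Pp_0$ is therefore one. For every deterministic function $\varphi$, this gives
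\begin{equation}\label{eq:mart}
\Q[e^{-\lambda^2r}\varphi(\kappa)]=\E[\kappa^2\varphi(\kappa)].
\end{equation}
In particular $\Q$ is a finite measure, because $r$ is bounded.

\paragraph{Comparison of moments.} We claim that
\begin{equation}\label{eq:comp}
\Q[r^j]\le4\,\Q[\kappa^j]\qquad\text{for every even }j\ge0 .
\end{equation}
Fix the observations. If $t_v\le t_{v'}$, then $P_{t_{v'}}\tilde u_v=\tilde u_v$, and so $r=\ip{\tilde u_v}{u_{v'}}$. Otherwise $r=\ip{u_v}{\tilde u_{v'}}$. As $j$ is even, in both cases
\[
r^j\le\ip{\tilde u_v}{u_{v'}}^j+\ip{u_v}{\tilde u_{v'}}^j .
\]
Multiply by $\mu(v)\mu(v')L_vL_{v'}\kappa^2\ge0$ and sum over pairs. In terms of the tensors
\[
A=\sum_v\mu(v)L_v\,u_v^{\otimes2}\otimes\tilde u_v^{\otimes j},\qquad
B=\sum_v\mu(v)L_v\,u_v^{\otimes2}\otimes u_v^{\otimes j},
\]
the result reads $\|A\|^2\le2\ip AB$. Thus $\|A\|^2\le4\|B\|^2$. Taking $\E_0$ proves~\eqref{eq:comp}.

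\paragraph{The self-bounding inequality.} Let $\varphi_J(y)=\sum_{j\le J,\ j\text{ even}}y^j/j!$, so that $\varphi_J\ge1$. If $|y|\le J/6$ and $j>J$, then $|y|^j/j!\le(e/6)^j\le2^{-j}$. For such $y$,
\[
e^y\le2\cosh y\le2(\varphi_J(y)+1)\le4\varphi_J(y).
\]
This applies to $y=\lambda^2r$. Put $\Xi=\E[\kappa^2\varphi_J(\lambda^2\kappa)^2]$. Using~\eqref{eq:comp}, and then the Cauchy--Schwarz inequality with~\eqref{eq:mart}, we obtain
\[
\Q[e^{\lambda^2r}]\le4\,\Q[\varphi_J(\lambda^2r)]\le16\,\Q[\varphi_J(\lambda^2\kappa)]\le16\sqrt{\Q[e^{\lambda^2r}]\;\Xi}.
\]
The left side is finite, so it is at most $256\,\Xi$. The Cauchy--Schwarz inequality and~\eqref{eq:mart} also give
\[
\Q[1]\le\sqrt{\Q[e^{\lambda^2r}]\;\E\kappa^2}\le16\,\Xi .
\]
Finally, by H\"older's and Minkowski's inequalities and Definition~\ref{def:mask},
\[
\sqrt\Xi\le\|\kappa\|_4\Big(1+\sum_{j=1}^J\frac{(\lambda^2\|\kappa\|_{4j})^j}{j!}\Big)\le\|\kappa\|_4\sum_{j\ge0}(e/6)^j\le2\|\kappa\|_4 .
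\]
Hence $\E_0\|M\|_F\le\sqrt{\Q[1]}\le8\|\kappa\|_4$, and~\eqref{eq:M} completes the proof. \qed

\section{(Proof of Theorem~\ref{thm:general})}\label{app:general}

Set $\sigma=\sqrt{q/T}/\psi$, and run any algorithm on the random function $f=\sigma g$. By conditioning on its randomness, we may assume that it is deterministic. Consider the vectors
\[
Z=(\lambda u_v+W,\ \epsilon_1,\dots,\epsilon_T),\qquad a_t=(\sigma u_{x_t},\ \mathbf e_t)
\]
in $\Rr^D\times\Rr^T$, where $\mathbf e_t$ is the $t$-th coordinate vector. Given $v$, the vector $Z$ is Gaussian with mean $\lambda(u_v,0)$ and identity covariance. Moreover, $y_t+\sigma b(x_t)=\ip{a_t}Z$, and $b$ is a fixed function. The $a_t$ are linearly independent, so Gram--Schmidt orthogonalization turns the algorithm into an adaptive procedure with $n=T$.

Let $\Pi$ be the projection onto $\Rr^D$, and let $\Gamma=\sigma^2[\ip{u_{x_i}}{u_{x_j}}]_{i,j\le T}$. The Gram matrix of the $a_t$ is $I+\Gamma$. Therefore
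\[
\tr(\Pi P_T)=\tr\big(\Gamma(I+\Gamma)^{-1}\big)\le\sigma^2\psi^2T=q .
\]
For each $t$, Theorem~\ref{thm:adaptive} with $\hat u=(u_{x_t}/\psi,0)$ gives
\[
\E\ip{u_{x_t}}{u_v}^2\le8\psi^2\|\kappa\|_4+\frac{48\psi^2\lambda^2\sqrt q\,\|\kappa\|_4}J\le\frac1{32}+\frac1{32}.
\]
Thus $\E|\ip{u_{x_t}}{u_v}|\le1/4$.

Since $\psi\ge1$, the assumption on $T$ implies $\E\|f\|_{H_k}^2\le1/4$. So the event $\mathcal G=\{\|f\|_{H_k}\le1\}$ has probability at least $3/4$. As $g(v)=\lambda+\ip W{u_v}$,
\[
\E\big[\mathbf 1_{\mathcal G}\,(g(v)-g(x_t))\big]\ge\frac{3\lambda}4-\E|\ip W{u_v}|-\lambda\,\E|\ip{u_{x_t}}{u_v}|-w\ge\frac\lambda2-1-w\ge\frac\lambda4 .
\]
The worst-case regret over the unit ball is at least $\E[\mathbf 1_{\mathcal G}R(T;\pi,f)]\ge T\sigma\lambda/4$, which is the claim. \qed

\medskip
For later use, note that $\|\kappa\|_4^2\ge\E\kappa^2=\|\E u_vu_v^\top\|_F^2\ge1/D$, because $\E u_vu_v^\top$ has unit trace.

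\section{(Proofs of Theorem~\ref{thm:sphere} and Corollaries~\ref{cor:se} and~\ref{cor:tensor})}\label{app:sphere}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $m=\lfloor d/p\rfloor$. Split the first $pm$ coordinates of $x$ into groups $x^{(1)},\dots,x^{(p)}\in\Rr^m$. Take $b=0$, $D=m^p$ and
\[
u_x=p^{p/2}\,x^{(1)}\otimes\dots\otimes x^{(p)} .
\]
The inequality of arithmetic and geometric means gives $\|u_x\|\le1$, so we take $\psi=1$. Under $\mu$, let the first $pm$ coordinates be independent and uniform on $\{\pm(pm)^{-1/2}\}$, and let the others vanish. Then $\|u_v\|=1$. The overlap $\kappa$ is a product of $p$ independent averages of $m$ random signs. By Khintchine's inequality,
\[
\|\kappa\|_{4j}\le(4j/m)^{p/2}.
\]
Suppose that $\lambda^2=C_1m$ for a constant $C_1\ge1$, and put $J=\lfloor m/(48C_1)^2\rfloor$. Since $p\ge3$, for $j\le J$ we have
\[
\lambda^2\|\kappa\|_{4j}\le C_1m(4j/m)^{3/2}=8C_1j\sqrt{j/m}\le j/6 .
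\]
So the family is $(\lambda,J)$-masked for every constant $C_1\ge1$, once $m$ is large.

Write $\|W\|_{\rm inj}$ for the maximum of $\ip W{a_1\otimes\dots\otimes a_p}$ over unit vectors. Restricting each $a_i$ to a $1/(2p)$-net, of size at most $(1+4p)^m$, loses at most half of this maximum. The Gaussian maximal inequality then gives $w\le\E\|W\|_{\rm inj}=\Oc(\sqrt m)$. We may thus choose $C_1$ so that $\lambda\ge4(w+1)$.

We now have $J=\Theta(\lambda^2)$ and $\|\kappa\|_4=\Theta(d^{-p/2})$, and hence $q=\Theta(d^p)$. Since $k-c_p\ip\cdot\cdot^p$ is a kernel, a function $x\mapsto\ip Y{x^{\otimes p}}$ has $H_k$-norm at most $\|Y\|/\sqrt{c_p}$. Therefore $\E\|g\|_{H_k}^2\le p^p(\lambda^2+D)/c_p=\Oc(d^p/c_p)$. Theorem~\ref{thm:general} gives $R_T^*\ge c\,d^{(p+1)/2}\sqrt T$ for $T\ge Cd^{2p}/c_p$. The matching bound is Proposition~\ref{prop:known}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:se}]
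Both kernels have the form $\E\exp(-s\|x-x'\|^2/2l^2)$. For SE, $s=1$. For Mat\'ern, $1/s$ has a Gamma law with shape and rate $\nu$, so $\E s^4<\infty$ when $\nu>4$. On the sphere the kernel equals $\sum_jc_j\ip x{x'}^j$, with $c_j=\E[e^{-s/l^2}(s/l^2)^j/j!]$. For $l\ge1$ we get $c_3\ge c\,l^{-6}$ and $\sum_{j\ge4}c_j\le\E s^4/(24\,l^8)$.

Take $l^2=C_2d^3$ and $T=\lceil d^3l^8\rceil$. For a large constant $C_2$, Theorem~\ref{thm:sphere} applies with $p=3$ and gives $R_T^*\ge c\,d^2\sqrt T$. Let $k_P$ consist of the terms of degree at most three. Then~\eqref{eq:vkp} gives $\gamma_T=\Oc(d^3\log T)$. The claim follows from $\sqrt d=\Theta(T^{1/30})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
We may assume that $n<m^p$ and that the measurements are orthonormal. Take $Z=\lambda u_v+W$ as in the proof of Theorem~\ref{thm:sphere}. Choose $C_1$ so large that $\|W\|_{\rm inj}\le\lambda/(4K)$ with probability at least $5/6$. With probability at least $1/2$, this event occurs and the algorithm succeeds. Its output $\hat u=a_1\otimes\dots\otimes a_p$ then satisfies
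\[
\lambda\ip{\hat u}{u_v}\ge\frac{3\lambda}{4K}-\frac\lambda{4K}=\frac\lambda{2K}.
\]
Hence $\E\ip{\hat u}{u_v}^2\ge1/(8K^2)$. Theorem~\ref{thm:adaptive} with $q=n$ bounds the same quantity by $\Oc(m^{-p/2}(1+\sqrt n))$.
\end{proof}

\section{(Proof of Theorem~\ref{thm:add})}\label{app:add}

Since $k_0$ is not constant, $H_{k_0}$ contains a non-constant function $g_0$. Let $\xi$ be an affine function of $g_0$ with minimum $0$ and maximum $1$, and write $\xi_i=\xi(x_i)$. For $|S|\le p$, the product $\prod_{i\in S}g_0(x_i)$ has $H_k$-norm $\Oc(d^{p/2})$, by the definition of $k$. After expanding, the same holds for $\prod_{i\in S}\xi_i$.

\paragraph{Features and penalty.} Let $n\ge2$ be a constant to be chosen, and let $m=\lfloor d/(pn)\rfloor$. Arrange $pmn$ of the coordinates into $p$ groups, each consisting of $m$ blocks of $n$ coordinates. To a block with values $(\xi_1,\dots,\xi_n)$ and average $\bar\xi$, associate the vector
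\[
\zeta=\sqrt{\tfrac n{n-1}}\,(\xi_1-\bar\xi,\dots,\xi_n-\bar\xi),\qquad\|\zeta\|^2\le n .
\]
Let $a^{(i)}\in\Rr^{mn}$ be the concatenation of the vectors $\zeta/\sqrt m$ of group $i$. Define $u_x=a^{(1)}\otimes\dots\otimes a^{(p)}$, with $D=(mn)^p$ and $\psi=n^{p/2}$. The penalty is
\[
b(x)=\psi^2D\sum_{\text{blocks}}\Big(1-\sum_i\xi_i+2\sum_{i<j}\xi_i\xi_j\Big),
\]
where the inner sums range over the block. When all $\xi_i\in\{0,1\}$, the bracket equals $(\sum_i\xi_i-1)^2$. Call a vertex of $[0,1]^{pmn}$ \emph{admissible} if every block contains exactly one $1$. At admissible vertices, $b=0$ and $\|u_x\|=1$. At all other vertices, $b\ge\psi^2D$. Choose one point of $\X$ representing each admissible vertex, and let $\mu$ be uniform on these points.

\paragraph{The width.} The function $\ip W{u_x}-b(x)$ is multilinear in the $\xi_i$, so it is maximized at a vertex. There are $n^{pm}$ admissible vertices, and the value at each is standard normal. The other vertices contribute at most
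\[
\E(\psi\|W\|-\psi^2D)_+\le\frac{\psi^2\,\E\|W\|^2}{4\psi^2D}=\frac14 .
\]
Hence $w\le\sqrt{2\log(n^{pm}+1)}+1/4$. For an absolute constant $C_1$, the choice $\lambda^2=C_1pm\log n$ therefore satisfies $\lambda\ge4(w+1)$.

\paragraph{The overlap.} The variable $\kappa$ is a product of $p$ independent copies of $\rho=\frac1m\sum_{i=1}^m\chi_i$. The $\chi_i$ are independent, and each equals $1$ with probability $1/n$ and $-1/(n-1)$ otherwise. They are centred, bounded by one, and have variance $1/(n-1)$. By the moment form of Bernstein's inequality, $\|\rho\|_{4j}$ is at most an absolute constant times $\sqrt{j/(nm)}+j/m$. Thus, for an absolute constant $C_0$,
\[
\|\rho\|_{4j}^2\le\frac{C_0\,j}{nm}\qquad\text{for }1\le j\le J:=\lfloor m/n\rfloor .
\]
As $|\rho|\le1$ and $p\ge2$, we get $\lambda^2\|\kappa\|_{4j}\le\lambda^2\|\rho\|_{4j}^2\le j\,C_0C_1p\log(n)/n$. Fix $n$, depending only on $p$, so that this is at most $j/6$. The family is then $(\lambda,J)$-masked.

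\paragraph{Conclusion.} We have $\psi=\Theta(1)$, $\lambda^2=\Theta(d)$, $J=\Theta(d)$ and $\|\kappa\|_4=\|\rho\|_4^p=\Theta(d^{-p/2})$. Hence $q=\Theta(d^p)$. The function $g$ is a multilinear polynomial of degree at most $p$ in the $\xi_i$, and its coefficients have second moments $d^{\Oc(1)}$. So $\E\|g\|_{H_k}^2=d^{\Oc(1)}$. Theorem~\ref{thm:general} gives the lower bound, and Proposition~\ref{prop:known} gives the upper bound. \qed

\section{(Proof of Theorem~\ref{thm:quad})}\label{app:quad}

The space $H_k$ consists of the functions $f(x)=x^\top Ax$ with $A$ symmetric, and $\|f\|_{H_k}=\|A\|_F$.

\subsection{The Lower Bound}

Let $m=\lfloor(d-1)/2\rfloor$, and write the first $2m+1$ coordinates of $x$ as $(s,a,b)\in\Rr\times\Rr^m\times\Rr^m$. Set
\[
\alpha=\frac{m^{5/4}}{4\sqrt T},\qquad\Lambda=16\alpha\sqrt m,\qquad h=\frac1{2\sqrt m}.
\]
We have $\Lambda\le h$ for $T\ge d^C$. Draw $\theta\sim N(0,\frac{\alpha^2}mI_m)$ and, independently, an $m\times m$ matrix $G$ with independent $N(0,\Lambda/m)$ entries. The objective is
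\[
f(x)=2s\ip\theta a-\|Ga-\sqrt h\,b\|^2 .
\]
With $e=\theta/\|\theta\|$, its value in the direction $(1,e,Ge/\sqrt h)$ is $2\|\theta\|/(2+\|Ge\|^2/h)$. Since $\E[\|Ge\|^2\mid\theta]=\Lambda\le h$, Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max f\ge\tfrac23\E\|\theta\|\ge\tfrac23\sqrt{2/\pi}\,\alpha\ge\alpha/2 .
\end{equation}
Fix a deterministic algorithm. Let $r_t=\|Ga_t-\sqrt h\,b_t\|^2$ and $\mathcal R=\sum_t\E r_t$.

\paragraph{Information about $G$.} Let $\F_t$ be generated by $\theta,y_1,\dots,y_t$. Given $\F_t$, the density of $G$ is proportional to $e^{-\Psi_t}$, where
\[
\Psi_t(G)=\frac m{2\Lambda}\|G\|_F^2+\frac12\sum_{i\le t}\big(y_i-2s_i\ip\theta{a_i}+\|Ga_i-\sqrt h\,b_i\|^2\big)^2 .
\]
At the true $G$, the $i$-th bracket equals $\epsilon_i$. Regard $\nabla\Psi_t$ as an $m\times m$ matrix, and define
\[
J_t=\frac\Lambda{m^2}\,\E[(\nabla\Psi_t)^\top\nabla\Psi_t\mid\F_t]\succeq0 .
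\]
The density has at most Gaussian tails, so we may integrate by parts. This replaces the $(j,j')$ entry of $(\nabla\Psi_t)^\top\nabla\Psi_t$ by $\sum_l\partial_{lj}\partial_{lj'}\Psi_t$ inside the expectation, and gives
\begin{equation}\label{eq:J}
J_t=I+\frac\Lambda{m^2}\sum_{i\le t}\E[4r_i+2m\epsilon_i\mid\F_t]\,a_ia_i^\top .
\end{equation}
For an $\F_{t-1}$-measurable vector $z$, integration by parts also gives
\[
\E\big[\ip{Ga_t-\sqrt h\,b_t}{(\nabla\Psi_{t-1})z}\mid\F_{t-1}\big]=m\ip{a_t}z .
\]
Write $\bar r_t=\E[r_t\mid\F_{t-1}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
\Lambda\ip{a_t}z^2\le\bar r_t\;z^\top J_{t-1}z .
\end{equation}

\paragraph{A potential function.} Define
\[
U_t=I+\frac{J_t}{16}+\frac{4\alpha^2}m\sum_{i\le t}a_ia_i^\top,\qquad\ell_t=a_t^\top U_{t-1}^{-1}a_t\le1 .
\]
Take $z=U_{t-1}^{-1}a_t$ in~\eqref{eq:CR}. As $J_{t-1}\preceq16U_{t-1}$, we obtain $\ell_t\le16\bar r_t/\Lambda$. By~\eqref{eq:J} and the tower property,
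\[
\E[U_t\mid\F_{t-1}]=U_{t-1}+\Big(\frac{\Lambda\bar r_t}{4m^2}+\frac{4\alpha^2}m\Big)a_ta_t^\top .
\]
Concavity of $\log\det$ and the two bounds on $\ell_t$ now give
\[
\E[\log\det U_t\mid\F_{t-1}]-\log\det U_{t-1}\le\Big(\frac{\Lambda\bar r_t}{4m^2}+\frac{4\alpha^2}m\Big)\ell_t\le\Big(\frac\Lambda{4m^2}+\frac{64\alpha^2}{m\Lambda}\Big)\bar r_t=\frac{8\alpha\bar r_t}{m^{3/2}} .
\]
Sum over $t$, using $\log\det U_0\le m/16$ and $m^{5/2}=16\alpha^2T$:
\begin{equation}\label{eq:pot}
\frac1m\E\log\det U_T\le\frac1{16}+\frac{\mathcal R}{2\alpha T}.
\end{equation}

\paragraph{Information about $\theta$.} Given $G$ and all observations, $\theta$ is Gaussian with some mean $\hat\theta$ and covariance $\frac{\alpha^2}m(I+V)^{-1}$, where $V=\frac{4\alpha^2}m\sum_ts_t^2a_ta_t^\top$. Since $I+V\preceq U_T$,
\[
\E\|\hat\theta\|^2=\frac{\alpha^2}m\E\tr\big(V(I+V)^{-1}\big)\le\frac{\alpha^2}m\E\log\det U_T .
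\]
Also $2|s_t|\|a_t\|\le1$, so $\E f(x_t)\le\E\|\hat\theta\|-\E r_t$. By~\eqref{eq:max} and~\eqref{eq:pot}, the expected regret is at least
\[
\frac{\alpha T}2+\mathcal R-\alpha T\Big(\frac14+\sqrt{\frac{\mathcal R}{2\alpha T}}\Big)\ge\frac{\alpha T}8=\frac{m^{5/4}\sqrt T}{32}.
\]

\paragraph{The norm constraint.} We have $\|f\|_{H_k}\le\|hI+GG^\top\|_F+\sqrt2\|\theta\|\le\frac12+Y$, where $Y=\|G\|_F^2+\sqrt2\|\theta\|$. Here $\E Y^2=\Oc(m^2\Lambda^2+\alpha^2)=\Oc(m^{11/2}/T)$. If $\|f\|_{H_k}>1$, then $Y>1/2$, and the regret is at most $2T\|f\|_{H_k}\le8TY^2$. Discarding this event leaves $R_T^*\ge m^{5/4}\sqrt T/32-\Oc(m^{11/2})$. This proves the lower bound for $T\ge d^C$. \qed

\subsection{The Upper Bound}

Let $f^*$ be the largest eigenvalue of $A$, with unit eigenvector $x^*$. Put $M=f^*I-A$. Then $0\preceq M\preceq2I$, and playing $x$ incurs regret $x^\top Mx$. Set $L=\log T$ and $\alpha=d^{5/4}L^{3/2}/\sqrt T$. For $T\ge d^C$ we have $48\alpha\sqrt d\le1$.

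\paragraph{Probes.} Call a pair $(H,\Lambda)$ \emph{valid} if $\frac12(M+\Lambda I)\preceq H\preceq\frac32(M+\Lambda I)$. The pair $(2I,2)$ is valid. For a valid pair, the matrix $S=\sqrt{\Lambda/8}\,H^{-1/2}$ satisfies $\|S\|_{\rm op}\le1/2$ and
\begin{equation}\label{eq:S}
\frac\Lambda{12}I\preceq S(M+\Lambda I)S\preceq\frac\Lambda4I .
\end{equation}
Let $x_0$ be a unit eigenvector for the least eigenvalue of $H$. Then $x_0^\top Hx_0\le x^{*\top}Hx^*\le3\Lambda/2$, and so $x_0^\top Mx_0\le2\Lambda$.

Let $\|w\|\le1$ and $z=Sw$. The vectors $x_0\pm z$ have norms in $[\frac12,\frac32]$. By~\eqref{eq:S}, each has regret at most $18\Lambda$ after normalization. Now use the identity
\[
z^\top Az=\tfrac12(x_0+z)^\top A(x_0+z)+\tfrac12(x_0-z)^\top A(x_0-z)-x_0^\top Ax_0 .
\]
It shows that three observations yield $w^\top SASw$ plus centred Gaussian noise of known variance at most $4$. Apply this to $(w\pm w')/2$, subtract, and add independent noise as needed. For any $w,w'$ in the unit ball, six observations then yield $w^\top SASw'$ plus $N(0,8)$ noise. We call this a \emph{probe}. It costs regret $\Oc(\Lambda)$.

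\paragraph{Stage 1: halving $\Lambda$.} Given a valid pair, estimate each entry of the symmetric matrix $SAS$ by averaging $\lceil CdL/\Lambda^2\rceil$ probes. By the standard norm bound for symmetric Gaussian matrices, the error has operator norm at most $\Lambda/96$ with probability at least $1-T^{-2}$. Multiply the estimate by $S^{-1}$ on both sides to obtain $\hat A$. By~\eqref{eq:S},
\[
\pm(\hat A-A)\preceq\tfrac18(M+\Lambda I).
\]
Let $\hat f$ be the largest eigenvalue of $\hat A$. We have $\hat A\preceq(f^*+\Lambda/8)I$ and $x^{*\top}\hat Ax^*\ge f^*-\Lambda/8$. Hence $|\hat f-f^*|\le\Lambda/8$. The matrix $H'=(\hat f+\Lambda/2)I-\hat A$ therefore satisfies
\[
\pm\big(H'-M-\tfrac\Lambda2I\big)\preceq\tfrac18M+\tfrac\Lambda4I\preceq\tfrac12\big(M+\tfrac\Lambda2I\big).
\]
So $(H',\Lambda/2)$ is valid. This step costs regret $\Oc(d^3L/\Lambda)$.

Repeat the step until $24\alpha\sqrt d\le\Lambda<48\alpha\sqrt d$. The total regret is $\Oc(d^{5/2}L/\alpha)$. From now on, $(H,\Lambda)$ is the final pair. The last estimate satisfies $|\hat f-f^*|\le\Lambda/4$.

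\paragraph{Stage 2: testing a level.} Let $\beta$ satisfy $|\beta-f^*|\le\Lambda$, and put $Q=S(A-\beta I)S$. By~\eqref{eq:S}, $\|Q\|_{\rm op}\le1$. For $\|w\|\le1$, a set of $d$ probes yields $Qw+\xi$ with $\xi\sim N(0,8I)$. Take $\eta=\alpha/(80dL)$ and $n=\lceil100L/(\eta\alpha)\rceil$. Starting from $w_0=0$, iterate
\[
w_{i+1}=w_i+\eta(Qw_i+\xi_i)
\]
for at most $n$ steps. As soon as $\|w_i\|>1$, stop and \emph{return} $x=Sw_i/\|Sw_i\|$. We claim that the following hold with probability at least $1-2T^{-2}$:
\begin{enumerate}
\item[(i)] any returned point has $f(x)\ge\beta-48\alpha$;
\item[(ii)] if $\beta\le f^*-\alpha$, then a point is returned.
\end{enumerate}
For the analysis, continue the linear recursion to step $n$ without stopping. Consider the coordinate of $w_i$ along an eigenvector of $Q$ with eigenvalue $\omega$. It is a centred Gaussian with variance $8\eta^2\sum_{j<i}(1+\eta\omega)^{2j}$.

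For $\omega<0$, this variance is at most $8\eta/|\omega|$. Take a union bound over at most $nd\le T^3/2$ such coordinates and times. With probability at least $1-T^{-2}$, every squared coordinate is at most $10L$ times its variance. On this event, $w_i^\top Qw_i\ge-80\eta dL=-\alpha$ for all $i\le n$. At a return, the vector $z=Sw_i$ then satisfies, by~\eqref{eq:S},
\[
\frac\Lambda{12}\le z^\top(M+\Lambda I)z=(f^*-\beta+\Lambda)\|z\|^2-w_i^\top Qw_i\le2\Lambda\|z\|^2+\frac\Lambda{24}.
\]
So $\|z\|^2\ge1/48$, and $f(x)=\beta+w_i^\top Qw_i/\|z\|^2\ge\beta-48\alpha$. This proves (i).

For (ii), let $w=S^{-1}x^*$. Then $\|w\|^2\le12$ by~\eqref{eq:S}, and $w^\top Qw\ge\alpha$. Hence $Q$ has an eigenvalue of at least $\alpha/12$. The corresponding coordinate of $w_n$ has standard deviation at least $\eta(1+\eta\alpha/12)^{n-1}\ge T^2$. It lies in $[-1,1]$ with probability at most $T^{-2}$. This proves (ii).

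\paragraph{Stage 3: bisection and commitment.} Begin with $\beta_\pm=\hat f\pm\Lambda/2$. Every level between these two is within $\Lambda$ of $f^*$. By (ii), the test at $\beta_-$ returns a point. Repeatedly test the midpoint. Make it the new $\beta_-$ if a point is returned, and the new $\beta_+$ otherwise. By (ii), the inequality $\beta_+>f^*-\alpha$ is preserved. After $\Oc(\log d)$ tests, $\beta_+-\beta_-\le\alpha$. By (i), the point returned at $\beta_-$ then has regret at most $50\alpha$. Play it for the remaining time.

The tests cost regret $\Oc(nd\Lambda\log d)=\Oc(d^{5/2}L^3/\alpha)$. If the horizon ends before the stages are complete, the regret is only smaller. The failure events have total probability $\Oc(L/T^2)$, so they contribute $\Oc(1)$. The expected regret is therefore
\[
\Oc\big(d^{5/2}L^3/\alpha+\alpha T\big)=\Oc\big(d^{5/4}\sqrt T\log^{3/2}T\big).
\]
This completes the proof. \qed

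\section{(Proof of Proposition~\ref{prop:known})}\label{app:known}

We first write $k=k_P+k_O$, where $k_P$ has rank $D=\tilde\Oc(d^p)$ and $k_O(x,x)\le T^{-4}$. For the polynomial kernel and the linear base, take $k_O=0$. For the SE base, truncate the expansion
\[
k_0(t,t')=e^{-(t^2+t'^2)/2l^2}\sum_j\frac{(tt'/l^2)^j}{j!}
\]
after $\Oc(\log T)$ terms, so that the remainder is at most $T^{-4}/p$ on the diagonal. Let $k_P$ be the additive kernel of the truncated base. Then $k-k_P$ is a sum of products of kernels, and its diagonal is at most $T^{-4}$. Inequality~\eqref{eq:vkp} now gives $\gamma_T=\tilde\Oc(d^p)$.

Conversely, there are points $x_S$ and functions $g_S$, indexed by the $p$-subsets of coordinates, with $g_S(x_{S'})=\mathbf 1\{S=S'\}$ and $\|g_S\|_{H_k}=d^{\Oc(1)}$. On the sphere, use normalized indicator vectors and rescaled monomials. On the cube, use indicator vectors and monomials in the variables $\xi_i$ of Appendix~\ref{app:add}. The kernel matrix at these points has least eigenvalue at least $1/\sum_S\|g_S\|_{H_k}^2$. Observing the points equally often gives $\gamma_T\ge\frac12\binom dp\log2$ for $T\ge d^C$.

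For the regret, note that each of the kernels is Lipschitz. There is therefore a net of size $N=T^{\Oc(d)}$ on which every $f$ in the unit ball attains its maximum to within $1/T$. For bounded linear rewards in dimension $D$ with $N$ actions, phased elimination has expected regret $\Oc(\sqrt{DT\log(NT)}+D^2\log T)$ \citep[Chapter~22]{book}. Run it on the net with the features of $k_P$. We can write $f=f_P+f_O$, where $f_P$ is linear in these features and $|f_O|\le T^{-2}$. The laws of the observations under $f$ and $f_P$ have Kullback--Leibler divergence at most $T^{-3}/2$. By Pinsker's inequality, the two expected regrets differ by $\Oc(1)$. Hence $R_T^*=\tilde\Oc(d^{(p+1)/2}\sqrt T)$. \qed

\end{document}
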